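# Memory And Computability Of Average Reward Optimization In Predictive State Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear predictive state representations (PSRs) generalize finite POMDPs, and their average reward is usually optimized by searching over finite state controllers. In a POMDP this restriction loses nothing. We show that in a PSR it can lose everything, and we determine how much memory is needed instead. For $n\ge5$, controllers with $O(k_t)$ states at time $t$ are near-optimal in every $n$-dimensional system if and only if $\sum_t k_t^{-2/(n-2)}<\infty$. Thus about $\frac{n-2}{2}\log_2t$ bits are necessary and sufficient. No ergodicity or observability assumption is made. We also classify the problem of approximating the optimal average reward. For POMDPs it is known to be complete for the recursively enumerable sets. For PSRs it is complete for the strictly larger class of sets that are truth-table reducible to the halting problem. Consequently, no policy search method that certifies the performance of its policies converges to the optimum on all PSRs, even in dimension 14.

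## 1. Introduction

An agent acting under partial observability has to remember something about its past. Under the average reward criterion it is not obvious that a bounded memory can be enough, because small errors have unlimited time to accumulate. For finite *partially observable Markov decision processes* (POMDPs) the question is settled. Rosenberg et al. (2002) proved that the optimal average reward is well defined. Chatterjee et al. (2022) proved that finite state controllers approach it in every POMDP, so a search over larger and larger controllers converges to the optimum.

Linear *predictive state representations* (PSRs) describe a system through predictions of observable events (Littman et al., 2001). They include all finite POMDPs, and also systems that no finite set of hidden states can reproduce, such as the probability clock of Jaeger (2000).

Grinberg & Precup (2013) set up average reward optimization for these models by defining the linear *predictive state reward process* (PRP). They showed that, under ergodicity, the average reward of a $k$-state controller in an $n$-dimensional PRP is a rational function of degree $O(kn)$, and they proposed policy search on this basis. This leaves two questions. How large must $k$ be for the controller to be nearly optimal? Does the search converge to the optimum? We answer both.

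Section 4 contains the main result. For $n\ge5$, a memory of $O(k_t)$ states at time $t$ is enough for all $n$-dimensional PRPs exactly when $\sum_tk_t^{-2/(n-2)}$ converges. Sufficiency holds for every PRP, including those with irreversible actions and those that never forget their initial state. Necessity is shown by a single system in each dimension. Section 5 identifies the degree of undecidability of the optimal average reward and shows that it cannot be approximated from below.

The main tool, developed in Section 3, is a description of optimal stationary behavior. Either a finite controller is good enough, or the predictive state stays on a convex hypersurface of dimension $n-2$. On such a surface it can be recompressed at every step with a loss that is quadratic in the resolution.

Earlier quantitative work on memory concerns POMDPs with stable filters (Kara & Yüksel, 2022), discounted POMDPs (Kutay et al., 2026), and prediction without control (Feng & Meng, 2026). Lumbreras et al. (2026) show that every finite POMDP *model* of a certain clock misranks actions along a particular trajectory. Barry et al. (2014) and Srinivasan et al. (2020) separate quantum POMDPs and PSRs from POMDPs through exact goal reachability. These works do not give the memory needed for near-optimal average reward in PSRs, or classify its approximation. All proofs are in the appendix.

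## 2. Background and notation

The action set $\mathcal A$ and the observation set $\mathcal O$ are finite. At time $t=0,1,\dots$ the agent takes action $a_t$, observes $o_t$, and earns $R_t\in[-1,1]$. As in Grinberg & Precup (2013) and Chatterjee et al. (2022), a *policy* chooses actions, possibly at random, from past actions and observations. Rewards are called *observed* if $R_t$ is a function of $o_t$.

A *controller of size $(k_t)$* has a memory state $m_t\in\{1,\dots,k_t\}$ and draws
$$a_t\sim\pi_t(\cdot\mid m_t),\qquad m_{t+1}\sim q_t(\cdot\mid m_t,a_t,o_t).$$
The rules may depend on $t$, so $k_t$ measures only what is retained about the history. A controller has *size $O(k_t)$* if it has size $(Ck_t)$ for some integer $C$. Ordinary finite state controllers have size $O(1)$.

### 2.1. Predictive state reward processes

A linear PSR of dimension $n$ has a state $x\in[0,1]^n$, which lists the predictions of $n$ linearly independent core tests. It is given by an initial state $p_0$, a linear functional $u$, and matrices $M_{ao}$. After action $a$, observation $o$ has probability $u(M_{ao}x)$ and leads to the state $x\cdot ao=M_{ao}x/u(M_{ao}x)$. Any other linear realization reduces to this form by Gaussian elimination, without increasing its dimension.

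In a linear PRP the expected reward is a linear function of the new state, with coefficients depending on the action. Averaging over the observation, the expected reward of action $a$ in state $x$ is a linear function $\rho_a(x)$. All PRPs below are linear.

Let $K$ be the closed convex hull of the reachable states. It is a convex body in the $(n-1)$-dimensional hyperplane $\{u=1\}$, and each $M_{ao}$ preserves the cone over $K$. The process can therefore be started at any $x\in K$. Let $\|\cdot\|$ be the norm with unit ball $\operatorname{conv}(K\cup-K)$, and write $|\cdot|$ for the Euclidean norm. The dual norm of a linear functional $\alpha$ is $\max_K|\alpha|$, and
$$\sum_o\|M_{ao}y\|\le\|y\|\qquad\text{for all }a\in\mathcal A,\ y\in\mathbb R^n.\tag{1}$$

Define
$$\gamma_T(x,\pi)=\frac1T\,\mathrm E_x^\pi\sum_{t<T}R_t,\qquad v_T(x)=\max_\pi\gamma_T(x,\pi),\qquad J(x,\pi)=\liminf_{T\to\infty}\gamma_T(x,\pi).$$
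For a fixed policy, $\gamma_T(\cdot,\pi)$ is linear and bounded by 1 on $K$, hence 1-Lipschitz for $\|\cdot\|$. The *optimal average reward* is $v^*=\sup_\pi J(p_0,\pi)$. A policy is *$\varepsilon$-optimal* if $J(p_0,\pi)\ge v^*-\varepsilon$.

For $\varphi:K\to\mathbb R$, let $P_a\varphi(x)=\sum_ou(M_{ao}x)\,\varphi(x\cdot ao)$. This is continuous whenever $\varphi$ is. We call $\varphi$ *excessive* if $P_a\varphi\le\varphi$ for all $a$.

## 3. The stationary behavior of an optimal policy

We first show that the optimization problem is well posed and describe where optimal play ends up. The proof follows the occupation measure method of Renault & Venel (2017); see also Renault (2011).

**Theorem 1.** *In every PRP, $v_T$ converges uniformly on $K$ to the convex function $v=\sup_\pi J(\cdot,\pi)$. For each $x\in K$ there are a stationary rule $\pi^*(a\mid y)$ and a probability measure $\mu$ on $K$, invariant under $\pi^*$, such that:*

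1. *$\int\varphi\,d\mu\le\varphi(x)$ for every continuous excessive $\varphi$, with equality for $\varphi=v$.*
2. *For $\mu$-almost every $y$, we have $\gamma_T(y,\pi^*)\to v(y)$, and the state process started at $y$ stays in the level set $\{v=v(y)\}$.*

Every level set of $v$ except the lowest lies on the boundary of a convex set. The next lemma approximates a distribution on such a boundary by a few points, for all convex functions at once.

**Lemma 2.** *Let $D\ge3$, and let $L$ be a compact convex subset of the unit ball of $\mathbb R^{D+1}$. For every finitely supported probability $\mu$ on $\partial L$ and every $k\ge1$, there is a probability $\mu'$ on $\partial L$ with at most $k$ atoms such that*
$$\Big|\int V\,d\mu-\int V\,d\mu'\Big|\le C_D\,k^{-2/D}$$
*for all convex 1-Lipschitz $V:\mathbb R^{D+1}\to\mathbb R$. For $D=2$ the same holds with the bound $C\log(2k)/k$.*

The proof combines Dudley's (1974) parametrization of a convex surface by a sphere with repeated merging of pairs of atoms. Such merging is familiar from discrepancy theory (Matoušek, 1999) and channel degrading (Kartowsky & Tal, 2019).

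Uniformity in $V$ lets us apply the randomization criterion of Blackwell (1953) and Le Cam (1964). The predictive state can then be encoded in $k$ symbols and decoded again, with little effect on any later expected reward.

**Theorem 3.** *Consider a PRP of dimension $n\ge5$ and a compact convex set $L\subseteq K$. Suppose that a stationary rule $\pi^*$, started at $y$, keeps the state on the boundary of $L$ in $\{u=1\}$. For every sequence $(k_t)$ there is a controller of size $(k_t)$ whose expected reward from $y$ at each time $t$ differs from that of $\pi^*$ by at most*
$$C\sum_{s\le t}k_s^{-2/(n-2)},$$
*where $C$ depends only on the PRP.*

## 4. The memory of near-optimal controllers

The following is our main result.

**Theorem 4.** *Let $n\ge5$, and let $(k_t)$ be a nondecreasing sequence of positive integers. The following are equivalent:*

1. *Every PRP of dimension $n$ has, for every $\varepsilon>0$, an $\varepsilon$-optimal controller of size $O(k_t)$.*
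2. *$\displaystyle\sum_tk_t^{-2/(n-2)}<\infty$.*

For example, $t^{(n-2)/2}(\log t)^\beta$ states suffice if and only if $\beta>(n-2)/2$. In bits, the threshold is
$$\tfrac{n-2}{2}\big(\log_2t+\log_2\log t\big)+o(\log\log t).$$
The accuracy $\varepsilon$ and the particular system affect only the constant in $O(k_t)$, which is an additive number of bits. For $n=4$, the same proofs show that $\sum_t\log(2k_t)/k_t<\infty$ is sufficient and that $\sum_t1/k_t<\infty$ is necessary.

### 4.1. A clock that needs growing memory

Necessity comes from a probability clock that turns in several dimensions. Fix $d\ge3$. There is a finite list of rotations $U_1,\dots,U_B\in SO(d)$, closed under inversion, such that the operator
$$Af(z)=\frac1B\sum_bf(U_bz)$$
has norm $\kappa<1$ on the mean-zero functions in $L^2(S^{d-1})$ (Margulis, 1980; Sullivan, 1981; Drinfeld, 1984). By adding copies of the identity, we may assume that $\sum_bU_b$ is invertible.

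The state is $(1,z)$ with $z\in\mathbb R^d$, and initially $z=e_1$. There are three actions.

- Actions $+$ and $-$ produce a uniformly random observation $b$ and replace $z$ by $U_bz$. The reward is plus or minus the first coordinate of the new $z$.
- Action *probe* produces one of two observations, with probabilities $(1\pm z_1)/2$. It sets $z=0$ and pays nothing.

**Proposition 5.** *This system is a PRP of dimension $n=d+1$ with $v^*>0$. If $(k_t)$ is nondecreasing and $\sum_tk_t^{-2/(n-2)}=\infty$, then $\mathrm ER_t\to0$ under every controller of size $O(k_t)$.*

In particular, the rational function of Grinberg & Precup (2013) is identically zero here for every controller size $k$, although the optimum is positive.

### 4.2. Observed rewards

An agent that saw the rewards of this clock could use them to correct its estimate of $z$. The next result shows that polynomial growth of the memory, with exponent $n/2-O(1)$, is needed even when rewards are observed.

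**Proposition 6.** *Let $n\ge8$ and $0<\alpha<(n-6)/2$. There is a PRP of dimension at most $n$, with observed rewards in $\{0,1\}$ and $v^*>0$, in which every controller of size $O(t^\alpha)$ has $\gamma_T\to0$.*

## 5. The limits of policy search

One might try to repair policy search by enumerating a richer class of policies. To see why this fails, we classify the approximation of $v^*$.

A PRP is *rational* if all its parameters are rational. A *halting formula* is a finite Boolean combination of statements of the form "Turing machine $M$ halts". A set is truth-table reducible to the halting problem exactly when membership in it can be translated effectively into a halting formula.

**Theorem 7.**

1. *From a Turing machine one can compute a rational PRP of dimension at most 14, with observed rewards in $\{0,1\}$, such that $v^*=0$ if the machine halts and $v^*\ge0.99$ otherwise.*
2. *From a halting formula one can compute a rational PRP such that $v^*\ge0.9$ if the formula is true and $v^*\le0.1$ otherwise.*
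3. *From a rational PRP and rationals $c<c'$ one can compute a halting formula that is true if $v^*\le c$ and false if $v^*\ge c'$.*

Parts 2 and 3 give the completeness stated in the abstract. For POMDPs, a high optimal reward always has a finite witness, namely a controller (Chatterjee et al., 2022). Part 1 shows that PSRs have no effectively checkable witness of any kind.

**Corollary 8.** *Suppose an algorithm takes a rational PRP and prints a possibly infinite list of valid rational lower bounds on $v^*$. Then there is a PRP of dimension at most 14, with $v^*\ge0.99$, on which it never prints a positive number.*

This applies to search over any effectively enumerable class of policies whose average rewards can be computed or approximated from below.

## 6. Conclusion and future work

The dimension of a linear PSR determines, in the worst case, how fast the memory of a near-optimal agent must grow. Bounded memory and convergent policy search, both available for POMDPs, are lost in general PSRs. A number of bits logarithmic in time is always enough.

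Several questions remain. We have not found the exact criterion in dimensions 3 and 4, or the exact exponent for observed rewards. Our upper bound concerns expected averages, and a pathwise version would be of interest. Finally, the controllers of Theorem 4 are obtained by compactness. We do not know whether every rational PRP has a computable $\varepsilon$-optimal policy.

## Appendix: proofs

The letters $c,C$ denote positive constants that may change from line to line.

### A. Proof of Theorem 1

Let $v=\sup_\pi J(\cdot,\pi)$. This function is 1-Lipschitz. It is excessive, because one can play any action and then continue nearly optimally from the resulting state.

Fix $x$, and choose horizons $T_i\to\infty$ with $v_{T_i}(x)\to\limsup_Tv_T(x)$. Let $\nu_i$ be the law of $(x_t,a_t)$, averaged over $t<T_i$, under an optimal policy for horizon $T_i$. Pass to a weak limit $\nu=\mu(dy)\,\pi^*(a\mid y)$ on $K\times\mathcal A$. For continuous $\varphi$,
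$$\Big|\int\big(P_a\varphi(y)-\varphi(y)\big)\,d\nu_i\Big|\le\frac{2\max|\varphi|}{T_i},$$
so $\mu$ is invariant under $\pi^*$. If $\varphi$ is also excessive, then $\mathrm E\varphi(x_t)\le\varphi(x)$ for all $t$, and hence $\int\varphi\,d\mu\le\varphi(x)$.

By Birkhoff's theorem and bounded convergence, $g(y)=\lim_T\gamma_T(y,\pi^*)$ exists for $\mu$-almost every $y$, and $\int g\,d\mu=\int\rho_a(y)\,d\nu$. Started at a given $y$, the rule $\pi^*$ is a policy, so $g\le v$. Therefore
$$\limsup_Tv_T(x)=\int g\,d\mu\le\int v\,d\mu\le v(x)\le\liminf_Tv_T(x).$$
All these are equalities. So $v_T\to v$, part 1 holds, and $g=v$ almost everywhere. The $v_T$ are convex and 1-Lipschitz, so $v$ is convex and the convergence is uniform.

Under the stationary process, $v(x_t)$ is a supermartingale with constant mean, hence a martingale. Thus
$$\mathrm E\big(v(x_{t+1})-v(x_t)\big)^2=\mathrm Ev(x_{t+1})^2-\mathrm Ev(x_t)^2=0,$$
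which completes part 2. ∎

### B. Proof of Lemma 2

Let $\mathcal V$ be the convex set of convex 1-Lipschitz functions with $V(0)=0$. For $x\in\partial L$, let $\nu_x$ be an outer unit normal to $L$. Given $V\in\mathcal V$, let $p_x$ be a subgradient of $V$ at $x$.

**Step 1: nets.** We use Bronshtein's (1976) theorem: the compact convex subsets of a fixed ball in $\mathbb R^{D+1}$ have a $\delta$-net, in Hausdorff distance, of size at most $\exp(C\delta^{-D/2})$.

Associate with $V$ the convex hull of the balls with centers $y\in L$ and radii $1-V(y)$. It lies in the ball of radius 3. Its support function on unit vectors is $h_V(w)=\max_{y\in L}\big(\langle w,y\rangle+1-V(y)\big)$. For $x\in\partial L$,
$$V(x)=1+\max_{|w|=1}\big(\langle w,x\rangle-h_V(w)\big).$$
Indeed, "$\ge$" follows by taking $y=x$ in $h_V$. For equality, take $w=p_x+s\nu_x$, with $s\ge0$ chosen so that $|w|=1$. Then $\langle w,y-x\rangle\le V(y)-V(x)$ for all $y\in L$.

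Hausdorff distance is the uniform distance between support functions. So $\mathcal V$ has $\delta$-nets of size $\exp(C\delta^{-D/2})$ in the uniform norm on $\partial L$.

**Step 2: the cost of a merge.** Suppose $\mu$ has $m$ atoms, where $m$ exceeds a large constant $m_0$. Put $\delta_*=m^{-2/D}$. Let $S$ consist of the $\lfloor m/2\rfloor$ lightest atoms. Each has mass at most $2/m$.

For a pair $e=\{x,x'\}\subset S$, let $\bar x=\theta x+(1-\theta)x'$ be its center of mass, and let $z_e$ be a point of $\partial L$ nearest to $\bar x$. Define
$$G_V(e)=\theta V(x)+(1-\theta)V(x')-V(\bar x),\qquad\Delta_V(e)=\big|\theta V(x)+(1-\theta)V(x')-V(z_e)\big|.$$
Moving the mass of $e$ to $z_e$ changes $\int V\,d\mu$ by at most $4\Delta_V(e)/m$. The signed distance to $\partial L$ is, up to an additive constant, a function $V_0\in\mathcal V$, and $|\bar x-z_e|=G_{V_0}(e)$. Hence
$$\Delta_V\le G_V+G_{V_0}.\tag{2}$$

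**Step 3: a random pair that is cheap for each $V$.** Fix $V$. For $x\in S$, choose $s_x\ge0$ so that $w_x=x+p_x+s_x\nu_x$ has length 2. Since $\langle s_x\nu_x-s_{x'}\nu_{x'},x-x'\rangle\ge0$,
$$G_V(e)\le\langle p_x-p_{x'},x-x'\rangle\le\langle w_x-w_{x'},x-x'\rangle-|x-x'|^2\le\tfrac14|w_x-w_{x'}|^2.$$
Partition the sphere of radius 2 into at most $m/8$ parts of diameter at most $Cm^{-1/D}$. Pair up atoms whose vectors $w_x$ lie in the same part. This gives a matching of $q=\lceil m/8\rceil$ disjoint pairs, each with $G_V(e)\le C\delta_*$.

The quantity $G_V$ is linear in $V$, and there are finitely many matchings of size $q$. By the minimax theorem, there is one distribution on them under which the expected average of $G_V$ is at most $C\delta_*$ for every $V$. Let $e$ be a uniformly chosen pair of this random matching. By (2),
$$\mathrm E\,\Delta_V(e)\le C\delta_*\qquad\text{for all }V\in\mathcal V.$$
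Each atom belongs to $e$ with probability at most $1/q$.

**Step 4: many pairs that are cheap for all $V$.** Draw independent copies $e_1,\dots,e_\ell$ of $e$, where $\ell=\lceil q/8\rceil$. Two of them intersect with probability at most $2/q$. So with probability at least $3/4$ there are at most $\ell/2$ intersections, and we can keep at least $\ell/2\ge m/128$ disjoint pairs.

Consider the scales $\delta_i=2^{1-i}\ge\delta_*$, for $i\ge0$. Let $\mathcal N_i$ be a $\delta_i/8$-net from Step 1. For $W\in\mathcal N_i$, the count $N=\#\{j:\Delta_W(e_j)\ge3\delta_i/4\}$ is binomial. Therefore $\mathrm E\exp(N)\le\exp(2\mathrm EN)$, and $\mathrm P(N\ge2\mathrm EN+r)\le\exp(-r)$.

Take $r=\log|\mathcal N_i|+i+2$. By a union bound, with probability at least $3/4$ none of these events occurs. Replacing $V$ by its net point changes $\Delta_V$ by at most $\delta_i/4$. So, simultaneously for all $V$ and $i$,
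$$\#\{j:\Delta_V(e_j)\ge\delta_i\}\le2\ell\,\mathrm P\big(\Delta_V(e)\ge\delta_i/2\big)+C\delta_i^{-D/2}.$$
Every $a\in[0,2]$ satisfies $a\le2\delta_*+2\sum_i\delta_i1\{a\ge\delta_i\}$ and $\sum_i\delta_i1\{a\ge\delta_i/2\}\le4a$. Hence
$$\sum_j\Delta_V(e_j)\le2\ell\delta_*+16\ell\,\mathrm E\Delta_V(e)+C\sum_i\delta_i^{1-D/2}\le Cm\delta_*.$$
The last step uses $D\ge3$ and $\delta_*^{1-D/2}=m\delta_*$. For $D=2$ the last sum is $O(\log m)$.

**Step 5: iteration.** Fix a draw with both properties of Step 4, and merge the disjoint pairs. This removes at least $m/128$ atoms and changes every $\int V\,d\mu$ by at most $Cm^{-2/D}$. Repeat while $m>\max(k,m_0)$. The values of $m$ decrease geometrically, so the errors sum to $O(k^{-2/D})$, or to $O(\log(2k)/k)$ when $D=2$. If $k<m_0$, finish by moving all mass to one atom, at cost at most 2. ∎

### C. Proof of Theorem 3

Suppose the agent holds a random label $i$ from a finite set. Its *ensemble* is the family $y_i=\mathrm E[x_t1\{\text{label}=i\}]$, where $x_t$ is the true predictive state. The distance between two ensembles is $\sum_i\|y_i-y_i'\|$. Relabeling by a stochastic kernel acts linearly on ensembles and does not increase distances.

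Let $\mu_t$ be the law of $x_t$ under $\pi^*$ started at $y$. It has finite support in $\partial L$. Let $\mathbf y_t=(\mu_t(\xi)\xi)_\xi$ be the ensemble of an agent whose label is the true state.

Define a *step* as follows. With label $\xi\in\operatorname{supp}\mu_t$, play $a\sim\pi^*(\cdot\mid\xi)$, observe $o$, and take the label $\xi\cdot ao$. If $o$ is impossible at $\xi$, take a fixed label in $\operatorname{supp}\mu_{t+1}$ instead. A step adds $\pi^*(a\mid\xi)M_{ao}y_\xi$ to the vector of the new label. It maps $\mathbf y_t$ to $\mathbf y_{t+1}$, and by (1) it does not increase distances.

Identify $\{u=1\}$ with $\mathbb R^{n-1}$ so that $K$ lies in the unit ball. Let $\mu_t'$ be given by Lemma 2 with $D=n-2$ and $k=k_t$. Let $Q$ range over stochastic kernels from $\operatorname{supp}\mu_t$ to $\operatorname{supp}\mu_t'$. The minimax theorem gives
$$\min_Q\sum_\zeta\Big\|\mu_t'(\zeta)\zeta-\sum_\xi Q(\zeta\mid\xi)\mu_t(\xi)\xi\Big\|=\max_{(\alpha_\zeta)}\Big[\sum_\zeta\mu_t'(\zeta)\alpha_\zeta(\zeta)-\sum_\xi\mu_t(\xi)\max_\zeta\alpha_\zeta(\xi)\Big],$$
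where each $\alpha_\zeta$ is linear and bounded by 1 on $K$.

The bracket is at most $\int V\,d\mu_t'-\int V\,d\mu_t$ for $V=\max_\zeta\alpha_\zeta$. This function is convex. Its Lipschitz constant is bounded in terms of $K$, because $K$ has nonempty interior in the hyperplane. So some encoding kernel has error at most $Ck_t^{-2/D}$. Exchanging the two measures gives a decoding kernel with the same bound. Encoding and then decoding therefore moves $\mathbf y_t$ by at most $2Ck_t^{-2/D}$.

The controller starts with label $y$. At each time it encodes its label as $m_t$, decodes $m_t$, and takes a step. It need not store the decoded label while it waits for $o_t$, since it can redraw that label from its conditional law given $(m_t,a_t)$. So it has size $(k_t)$.

By induction, its ensemble after decoding at time $t$ is within $2C\sum_{s\le t}k_s^{-2/D}$ of $\mathbf y_t$. The expected reward is $\sum_{\xi,a}\pi^*(a\mid\xi)\rho_a(y_\xi)$, which is a 1-Lipschitz function of the ensemble. ∎

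### D. Proof of Theorem 4

Proposition 5 shows that statement 1 implies statement 2. Conversely, assume the series converges. Let $w(x)$ be the supremum of $J(x,\pi)$ over controllers of size $O(k_t)$.

The function $w$ is 1-Lipschitz. It is also excessive. Indeed, one can play an action and then run a controller chosen according to the observation. Since $(k_t)$ is nondecreasing, the result again has size $O(k_t)$.

Let $v_{\min}=\min_Kv$. We claim that $w\ge v_{\min}$ on $K$. By the minimax theorem, some mixture of deterministic $N$-step plans earns at least $\min_Kv_N$ per step from every state of $K$. Drawing a fresh plan every $N$ steps takes bounded memory. Since $\min_Kv_N\to v_{\min}$, the claim follows.

Take $\mu$ and $\pi^*$ from Theorem 1 with $x=p_0$, and let $y$ satisfy part 2 of that theorem. If $v(y)=v_{\min}$, then $w(y)\ge v(y)$ by the claim.

Otherwise, put $L=\{x\in K:v(x)\le v(y)\}$. A convex function that attains its maximum over $L$ at an interior point is constant on $L$. Since $v$ is not constant on $L$, the level set $\{v=v(y)\}$ lies in $\partial L$. Apply Theorem 3 with sizes $(jk_t)$. At every time the error is at most $Cj^{-2/(n-2)}\sum_sk_s^{-2/(n-2)}$, which tends to zero as $j\to\infty$. So again $w(y)\ge v(y)$.

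By part 1 of Theorem 1,
$$w(p_0)\ge\int w\,d\mu\ge\int v\,d\mu=v^*.\qquad∎$$

### E. Proof of Proposition 5

Put $D=d-1$. If $f$ on the sphere is bounded by 4 and is 4-Lipschitz, then
$$\Big\|A^tf-\int f\Big\|_\infty\le C\kappa^{2t/(D+2)}.\tag{3}$$
Indeed, $F=A^tf-\int f$ is 4-Lipschitz, so $c\|F\|_\infty^{D+2}\le\|F\|_2^2\le16\kappa^{2t}$.

**Dimension and value.** The dynamics and rewards are linear in $(1,z)$. The rotations have no proper nonzero invariant subspace, since the squared length of the projection on it would be a nonconstant invariant function. So the orbit of $e_1$ spans $\mathbb R^d$. Hence the reachable states, which include $(1,0)$, span $\mathbb R^{d+1}$, and tests ending in a probe determine $z$. The dimension is thus $d+1$.

The expected reward of $\pm$ is $\pm\langle r,z\rangle$, where $r=\frac1B\sum_bU_b^\top e_1\ne0$. By (3), always choosing the better sign earns $\int|\langle r,z\rangle|>0$ on average.

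**Reduction.** A controller earns zero from its first probe onward. It can earn the same in expectation by moving to one extra memory state and playing random signs. After rescaling $(k_t)$, we may therefore assume that the controller has size $(k_t)$ and never probes.

Put $Y_t=\mathrm E[z_t\mid m_t]$ and $\Phi_t=\mathrm E|Y_t|^2$. Given $m_t$, the triple $(a_t,b_t,m_{t+1})$ is independent of $z_t$. Hence $|\mathrm ER_t|\le\sqrt{\Phi_t}$ and $Y_{t+1}=\mathrm E[U_{b_t}Y_t\mid m_{t+1}]$. It follows that
$$\eta_t^2:=\mathrm E|U_{b_t}Y_t-Y_{t+1}|^2=\Phi_t-\Phi_{t+1},\qquad\sum_t\eta_t^2\le1.$$
Suppose, for a contradiction, that $\Phi_t\ge2p>0$ for all $t$. Then $\mathrm P(|Y_t|\ge p)\ge p$.

For a finitely valued random vector $X$, define $I_s(X)=h(X+sG)-h(sG)$. Here $G$ is an independent standard Gaussian vector and $h$ is differential entropy. This is the mutual information between $X$ and $X+sG$, so $0\le I_s(Y_t)\le\log k_t$.

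**Claim 1.** *$|I_s(X)-I_s(X')|\le\frac{\sqrt d}{s}\big(\mathrm E|X-X'|^2\big)^{1/2}$.*

This is a standard continuity estimate (cf. Polyanskiy & Wu, 2016). Let $Z_\theta=(1-\theta)X+\theta X'+sG$ have density $f_\theta$, a finite Gaussian mixture. Differentiating and integrating by parts gives
$$\frac{d}{d\theta}h(Z_\theta)=-\mathrm E\big\langle\nabla\log f_\theta(Z_\theta),X'-X\big\rangle.$$
Since $\nabla\log f_\theta(Z_\theta)=-\mathrm E[G\mid Z_\theta]/s$, the claim follows from Cauchy–Schwarz.

**Claim 2.** *There are $c_1,c_2>0$, independent of $t$, such that $I_s(U_{b_t}Y_t)\ge I_s(Y_t)+c_2$ whenever $s\le c_1k_t^{-1/D}$.*

Let $f$ be the density of $Y_t+sG$. Let $f_b=f\circ U_b^{-1}$, and let $\bar f$ be the average of the $f_b$. Let $\Pi$ be the projection of $L^2(\mathbb R^d)$ onto radial functions. Relative entropy dominates squared Hellinger distance, and the spectral gap applies on each centered sphere. Thus
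$$h(\bar f)-h(f)=\frac1B\sum_b\mathrm{KL}(f_b\|\bar f)\ge\frac1B\sum_b\big\|\sqrt{f_b}-\sqrt{\bar f}\big\|_2^2\ge1-\big\|A\sqrt f\big\|_2^2\ge(1-\kappa^2)\big(1-\|\Pi\sqrt f\|_2^2\big).$$

Choose $\Lambda$ with $\mathrm P(|G|\le\Lambda)\ge1/2$. Let $F$ be the union of the balls of radius $\Lambda s$ around those values of $Y_t$ that have length at least $p$. Then $\int_Ff\ge p/2$. For small $c_1$, the set $F$ covers at most a fraction $Ck_t(\Lambda s/p)^D\le(p/8)^2$ of each centered sphere. Cauchy–Schwarz on each sphere gives
$$\|\Pi\sqrt f\|_2\le\|\Pi(1_F\sqrt f)\|_2+\|1_{F^c}\sqrt f\|_2\le\frac p8+\sqrt{1-p/2}\le1-\frac p8.$$
This proves Claim 2.

**Conclusion.** Take $s=c_1k_{2T}^{-1/D}$, and apply both claims at the times $T\le t<2T$:
$$\log k_{2T}\ge c_2T-\frac{\sqrt d}{s}\sum_{T\le t<2T}\eta_t.$$
Either $\log k_{2T}>c_2T/2$, or Cauchy–Schwarz gives $\sum_{T\le t<2T}\eta_t^2\ge cTs^2$. In both cases
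$$Tk_{2T}^{-2/D}\le T\exp(-c_2T/D)+C\sum_{T\le t<2T}\eta_t^2.$$
The right side is summable over $T=1,2,4,\dots$. By Cauchy condensation, $\sum_tk_t^{-2/D}<\infty$. Since $D=n-2$, this contradicts the hypothesis. So $\Phi_t\to0$. ∎

### F. Proof of Proposition 6

Let $d=n-5$ and $D=d-1$, and take rotations as in Section 4.1. The system has three active phases, *listening*, *answering* and *spoiled*, in which it carries a unit vector $z$. It also has a *paying* state and an absorbing *trap*, in which $z=0$. An episode starts in the listening phase with $z=e_1$. Fix a small $\lambda>0$. In the active phases the actions are as follows.

- *Listen* shows a uniform index $b$ and, with probability $\lambda$, a stop signal. It replaces $z$ by $U_bz$. The listening phase becomes answering at a stop signal. The other active phases become spoiled.
- *Undo $b$* shows a constant observation and replaces $z$ by $U_b^{-1}z$. Any active phase other than answering becomes spoiled.
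- *Check* leads to the trap with probability $(1-z_1)/4+\frac121\{\text{not answering}\}$, and otherwise to the paying state. The outcome is observed.

The paying state and the trap each emit their own observation. The paying state then starts a new episode. The reward is 1 exactly when the new state is the paying state.

All unnormalized updates are linear in $z$ and the five phase indicators. The indicator of the paying state is a one-step prediction. So this is a PRP of dimension at most $n$. An agent that listens until the stop signal, undoes the rotations in reverse order, and then checks is never trapped. Its episodes have finite mean length, so $v^*>0$.

Now take a controller of size $O(t^\alpha)$. Let $k=\lceil CT^\alpha\rceil$ bound its size up to time $2T$, and put $\ell=\lceil C_1\log k\rceil$. For large $T$ we have $\ell\le T$. Condition on the past at the start of an episode before time $T$.

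Draw the outcomes of the episode's listening actions in advance. Condition also on the first stop signal being the $\ell$-th outcome, which has probability $\lambda(1-\lambda)^{\ell-1}$. Put $Z=U_{b_\ell}\cdots U_{b_1}e_1$. Let $m$ be the memory state after $\ell$ steps if all of them were listening actions, and an extra symbol otherwise.

If the controller listens $\ell$ times, applies undo actions with product $U$, and checks, put $W=U^{-1}e_1$. It is then trapped with probability $|Z-W|^2/8$. In every other case put $W=e_1$. The episode then goes unpaid with probability at least $1/2\ge|Z-W|^2/8$.

Given $m$, the vector $W$ is independent of $Z$. So the episode goes unpaid with probability at least
$$\tfrac18\mathrm E|Z-W|^2\ge\tfrac18\mathrm E\big|Z-\mathrm E[Z\mid m]\big|^2\ge\tfrac18\mathrm E\operatorname{dist}(Z,S)^2,$$
where $S$ is a set of at most $k+1$ points in the unit ball. By a volume bound, the spherical mean of $\operatorname{dist}(\cdot,S)^2$ is at least $ck^{-2/D}$. By (3), a bound of the same order holds for $Z$ if $C_1$ is large enough. The choice of $C_1$ depends only on the rotations.

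Thus each episode that starts before $T$ is the last one with conditional probability at least
$$c\lambda(1-\lambda)^\ell k^{-2/D}\ge cT^{-\beta},\qquad\beta=\alpha\Big(\frac2D+C_1\log\frac1{1-\lambda}\Big).$$
Since $\alpha<D/2$, we can choose $\lambda$ so that $\beta<1$. The expected total reward up to time $T$ is then $O(T^\beta)=o(T)$. ∎

### G. Proofs of Theorem 7 and Corollary 8

**Part 1.** An instance of the infinite Post correspondence problem is a finite list of pairs $(\sigma_i,\tau_i)$ of nonempty words. A solution is an infinite index sequence with $\sigma_{i_1}\sigma_{i_2}\cdots=\tau_{i_1}\tau_{i_2}\cdots$. From a Turing machine one can compute an instance that has a solution if and only if the machine does not halt (Finkel, 2015). We may take the alphabet to be $\{1,2\}$.

Encode a word by a number in $[0,1)$, starting from 0 and letting letter $j$ act by $x\mapsto(x+j)/3$. This encoding is injective. As in undecidability proofs for probabilistic automata (see Blondel & Canterini, 2003), we compare two words through the squared difference of their codes.

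The system holds two words, with codes $x$ and $y$. Both are empty at the start of an episode. There are three phases and an absorbing trap.

- *Building.* Action $i$ appends $\sigma_i$ to the first word and $\tau_i$ to the second. The phase then ends with probability $1/2$.
- *Padding.* The agent may append single letters to either word, or check. A check leads to the trap with probability $(x-y)^2$, and otherwise to the paying phase.
- *Paying.* This phase emits its own observations. At each step it ends with probability $\eta$, and a new episode starts.

Phase changes are observed. In the first two phases, an action that does not belong to the phase leads to the trap. The reward is 1 when the new phase is paying.

Use the coordinates $1,x,y,x^2,xy,y^2$ for each of the first two phases, and one coordinate each for paying and the trap. All updates are linear and rational in these 14 coordinates. The indicator of the paying phase is a one-step prediction, so this is a PRP.

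Suppose there is a solution. The agent follows it while building, pads the shorter word to match the longer, and checks. It is never trapped. The mean unpaid time per episode is bounded in terms of the word lengths, and the mean paid time is $1/\eta$. A computable choice of $\eta$ therefore gives $v^*\ge0.99$.

Suppose there is no solution. By König's lemma, there is an $N$ such that after any $N$ indices neither word is a prefix of the other. Draw the duration of each building phase at the start of its episode. Call the episode *long* if this duration is at least $N$, which has probability $2^{1-N}$.

Fix an integer $\Lambda$. A check within the first $\Lambda$ steps of a long episode compares one of finitely many pairs of distinct words. It therefore traps the agent with probability at least some $c_\Lambda>0$, and the expected number of such checks is at most $1/c_\Lambda$. At most $T/\Lambda+2$ other long episodes start before time $T$. So every policy satisfies
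$$T\gamma_T\le\frac{2^{N-1}}{\eta}\Big(\frac T\Lambda+2+\frac1{c_\Lambda}\Big).$$
Letting $T\to\infty$ and then $\Lambda\to\infty$ gives $v^*=0$.

**Part 2.** Halting statements are effectively closed under conjunction and disjunction. So the formula can be written as a disjunction of terms "$M_i$ halts and $M_i'$ does not halt".

From $M_i$ one can compute a rational probabilistic automaton with the following property (Condon & Lipton, 1989; Madani et al., 2003). If $M_i$ halts, some word is accepted with probability at least $0.99$. Otherwise every word is accepted with probability at most $0.01$.

In our system the agent first chooses $i$. It then feeds letters to the $i$-th automaton, with no feedback or reward, until it declares the word finished. Rejection or an inappropriate action leads to a trap. Acceptance starts the system of part 1 for $M_i'$. The direct sum of the realizations shows that this is a rational PRP.

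A true term gives $v^*\ge0.99^2>0.9$. After choosing a false term, the agent either enters the last stage with probability at most $0.01$, or collects expected total reward $o(T)$ there. So $v^*\le0.01$ if all terms are false.

**Part 3.** Put $\varepsilon=(c'-c)/4$. Search for $n$ linearly independent reachable states. The norm $\|\cdot\|$ is at most the $\ell^1$ norm in this basis. We can therefore compute a partition of $[0,1]^n$ into finitely many rational boxes of $\|\cdot\|$-diameter at most $\varepsilon$.

Let $\mathcal S$ be a set of boxes, and let $w:\mathcal S\to\varepsilon\mathbb Z\cap[-1,1+\varepsilon]$ be viewed as a function of the state. There are finitely many such pairs $(\mathcal S,w)$. For each, consider two statements.

- (a) All reachable states lie in boxes of $\mathcal S$, and $\mathrm E\,w(x_t)\le c+2\varepsilon$ for all $t$ and all deterministic policies.
- (b) There are an integer $N$ and reachable states $y_Q\in Q$, one for each $Q\in\mathcal S$, with $v_N(y_Q)\le w(Q)$.

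A violation of (a) and a witness for (b) can each be found by exhaustive search. So "some pair $(\mathcal S,w)$ satisfies (a) and (b)" is a halting formula.

Suppose the formula is true. Then $v_N\le w+\varepsilon$ at all reachable states. Splitting time into blocks of length $N$ gives $v^*\le c+3\varepsilon<c'$.

Conversely, suppose $v^*\le c$. Let $\mathcal S$ consist of the boxes that contain a reachable state, pick one such state $y_Q$ in each, and choose $w(Q)\in(v(y_Q),v(y_Q)+\varepsilon]$. Statement (b) holds because $v_N\to v$. Statement (a) holds because $w\le v+2\varepsilon$ at reachable states and $v$ is excessive. ∎

**Corollary 8.** Run the algorithm on the systems of part 1. It prints no positive number when the machine halts. If it printed one for every machine that does not halt, those machines would form a recursively enumerable set, which is false. ∎

## References

Barry, J., Barry, D.T., and Aaronson, S. Quantum partially observable Markov decision processes. *Physical Review A*, 90:032311, 2014.

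Blackwell, D. Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 24:265–272, 1953.

Blondel, V.D. and Canterini, V. Undecidable problems for probabilistic automata of fixed dimension. *Theory of Computing Systems*, 36:231–245, 2003.

Bronshtein, E.M. ε-entropy of convex sets and functions. *Siberian Mathematical Journal*, 17:393–398, 1976.

Chatterjee, K., Saona, R., and Ziliotto, B. Finite-memory strategies in POMDPs with long-run average objectives. *Mathematics of Operations Research*, 47:100–119, 2022.

Condon, A. and Lipton, R.J. On the complexity of space bounded interactive proofs. In *Proceedings of FOCS*, 1989.

Drinfeld, V.G. Finitely additive measures on $S^2$ and $S^3$, invariant with respect to rotations. *Functional Analysis and Its Applications*, 18:245–246, 1984.

Dudley, R.M. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10:227–236, 1974.

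Feng, P. and Meng, C. Recursive memory for prediction and generation. arXiv:2611.13760, 2026.

Finkel, O. The exact complexity of the infinite Post correspondence problem. *Information Processing Letters*, 115:609–611, 2015.

Grinberg, Y. and Precup, D. Average reward optimization objective in partially observable domains. In *Proceedings of ICML*, 2013.

Jaeger, H. Observable operator models for discrete stochastic time series. *Neural Computation*, 12:1371–1398, 2000.

Kara, A.D. and Yüksel, S. Near optimality of finite memory feedback policies in partially observed Markov decision processes. *Journal of Machine Learning Research*, 23, 2022.

Kartowsky, A. and Tal, I. Greedy-merge degrading has optimal power-law. *IEEE Transactions on Information Theory*, 65:917–934, 2019.

Kutay, E., Eryilmaz, A., and Shroff, N. Finite-memory control of POMDPs: Fundamental limits and efficient design. arXiv:2611.03414, 2026.

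Le Cam, L. Sufficiency and approximate sufficiency. *Annals of Mathematical Statistics*, 35:1419–1455, 1964.

Littman, M.L., Sutton, R.S., and Singh, S. Predictive representations of state. In *Advances in Neural Information Processing Systems 14*, 2001.

Lumbreras, J., Ma, H., Thompson, J., and Gu, M. An irreducible quantum advantage in aligning world models with reality. arXiv:2608.19779, 2026.

Madani, O., Hanks, S., and Condon, A. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence*, 147:5–34, 2003.

Margulis, G.A. Some remarks on invariant means. *Monatshefte für Mathematik*, 90:233–235, 1980.

Matoušek, J. *Geometric Discrepancy*. Springer, 1999.

Polyanskiy, Y. and Wu, Y. Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Transactions on Information Theory*, 62:3992–4002, 2016.

Renault, J. Uniform value in dynamic programming. *Journal of the European Mathematical Society*, 13:309–330, 2011.

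Renault, J. and Venel, X. Long-term values in Markov decision processes and repeated games, and a new distance for probability spaces. *Mathematics of Operations Research*, 42:349–376, 2017.

Rosenberg, D., Solan, E., and Vieille, N. Blackwell optimality in Markov decision processes with partial observation. *Annals of Statistics*, 30:1178–1193, 2002.

Srinivasan, S., Adhikary, S., Miller, J., Rabusseau, G., and Boots, B. Quantum tensor networks, stochastic processes, and weighted automata. arXiv:2010.10653, 2020.

Sullivan, D. For $n>3$ there is only one finitely additive rotationally invariant measure on the $n$-sphere defined on all Lebesgue measurable subsets. *Bulletin of the American Mathematical Society*, 4:121–123, 1981.
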